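# Verifying PJR⁺ with Few Recounts: A Tight Memory Exponent for Large Electorates

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a committee satisfies EJR⁺ can be decided by reading the ballots once and keeping a table of counters. The mincut verifier for the weaker axiom PJR⁺ instead keeps a vertex for each voter. We ask how much must be stored if the ballots may be read $p$ times. Let $n$, $m$, and $k$ be the numbers of voters, candidates, and committee members. For $p\le\log n$, we give a randomised polynomial-time algorithm that computes the exact PJR⁺ threshold in $p$ passes with
$$(m-k)\,n^{2/(p+1)}\,(k\log(mn))^{O(1)}$$
bits. The exponent is optimal: for fixed $p$ and $\delta>0$, deciding ordinary PJR⁺ requires $(m-k)(n/k)^{2/(p+1)-\delta}$ bits whenever $n/k$ is a large integer and $k$ is at least a suitable constant times $\log(n/k)$. Thus, for committees that are small relative to the electorate but at least logarithmic in size, one, two, and three passes need about $n$, $n^{2/3}$, and $\sqrt n$ bits per unelected candidate.

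## 1 Introduction

In an approval-based committee election, proportionality axioms specify which groups of voters may object to the outcome. Brill and Peters (2023) introduced PJR⁺ and EJR⁺, two such axioms that can be checked in polynomial time. The former is the approval case of a condition of Aziz and Lee (2021). Springham (2026) replaced the submodular minimisation in the original PJR⁺ verifier by mincuts. That paper also computes the *PJR⁺ threshold*, the largest multiple of the usual quota at which the committee still fails the axiom. Its running time for ordinary PJR⁺ is within a subpolynomial factor of its $O(mnk)$ bound for EJR⁺.

The two verifiers nevertheless need very different data. For EJR⁺, each ballot increments some counters and can then be discarded. For PJR⁺, individual ballots become vertices of the cut graph. This paper asks how much of that graph is necessary. An auditor is given the committee and may go through the ballots $p$ times. How much must the auditor remember to reach the exact verdict?

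Summaries of ballots have been studied under the name compilation complexity (Chevaleyre et al., 2009). Dey et al. (2017) find approximate Chamberlin–Courant and Monroe committees in vote streams, and Kehne (2026) finds proportional committees from sampled ballots. An algorithm that chooses the committee can leave itself a margin for sampling error. An auditor cannot, since the verdict on a given committee may turn on a single approval. We know of no earlier bounds on the trade-off between passes and memory for verifying PJR⁺.

The closest algorithmic results concern other exact problems on long streams. Selection in $p$ passes takes about $n^{1/p}$ memory (Munro and Paterson, 1980). Improving on Chan and Chen (2007), Assadi et al. (2019) solve $d$-dimensional linear programs with $n^{1/r}\operatorname{poly}(d,\log n)$ memory in $O(dr)$ passes, and prove an $\Omega(n^{1/(2p)})$ lower bound for $p$ passes. For PJR⁺, one can run a submodular-minimisation algorithm and spend a pass on each batch of function evaluations. The resulting number of passes again grows with the dimension, here $k$. Our algorithm already saves a polynomial factor in $n$ with two passes, and its exponent $2/(p+1)$ is independent of $k$. The two-pass exponent $2/3$ also appears in the sampling method of Portnoy and Koenker (1997) for least-absolute-deviation regression.

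The algorithm works with flows in the cut graph. It maintains a short rule that assigns each ballot to committee members, and improves the rule by sampling the residual graph. Once the flow is nearly optimal, a small set of ballots determines the mincut exactly. This plan is inspired by the use of sampling for exact cuts in ordinary graphs (Karger and Levine, 2002; Rubinstein et al., 2018). The additional difficulty here is that the flow is too large to store, so an improvement found on a sample must be applied to ballots outside it.

The lower bound reduces from pointer chasing (Nisan and Wigderson, 1993; Guha and McGregor, 2008). It encodes a function on $s$ points in counts of ballots, at relative precision about $1/\sqrt s$. A similar relation between information and precision underlies lower bounds for itemset sketches (Liberty et al., 2016). We need an exact encoding, so that several functions can be composed and the verdict still depends on one ballot.

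We prove three results.

- The exact threshold and a boundary witness can be computed with high probability in $p\le\log n$ passes, using $(m-k)n^{2/(p+1)}(k\log(mn))^{O(1)}$ bits (Theorem 6).
- For fixed $p$, the exponent and the factor $m-k$ are both necessary, even for deciding ordinary PJR⁺. This holds when the quota $n/k$ is a large integer and $k$ is at least a suitable multiple of its logarithm (Theorem 10).
- If $k$ divides $n$, $\log^2n\le k\le\sqrt n$, and $\log m\le k$, then $\Theta(\log n/\log k)$ passes are necessary and sufficient to reduce the memory to $k^{O(1)}$ bits per unelected candidate (Corollary 11). For EJR⁺, one pass suffices.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are to base two.

**Definition 1 (Election).** An election has voters $N=[n]$, a set $C$ of $m$ candidates, and ballots $A_i\subseteq C$ for $i\in N$. We are given a committee $W\subseteq C$ of size $k$, with $1<k<m$. Let $N_c=\{i:c\in A_i\}$, and for $N'\subseteq N$ let $r_W(N')=|W\cap\bigcup_{i\in N'}A_i|$.

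**Definition 2 (PJR⁺ threshold; Springham, 2026).** For $\alpha>0$, an *$\alpha$-PJR⁺ violation* is a triple $(c,N',\ell)$ with $c\in C\setminus W$, $N'\subseteq N_c$, $\ell\in[k]$, $|N'|\ge\alpha\ell n/k$, and $r_W(N')<\ell$. The *threshold* $\tau(W)$ is the largest $\alpha$ admitting a violation, or $0$ if there is none. A violation at $\alpha=\tau(W)$ is a *boundary witness*. The committee satisfies *PJR⁺* if $\tau(W)<1$.

A group of voters is too large to store, so we describe it by a set of committee members. For $T\subseteq W$, put
$$N_c(T)=\{i\in N_c:A_i\cap W\subseteq T\},\qquad e_c(T)=|N_c(T)|.$$

**Lemma 1 (Set form of the threshold).** *We have*
$$\tau(W)=\frac kn\max_{c\in C\setminus W,\ T\subsetneq W}\frac{e_c(T)}{|T|+1}.$$
*If $\tau(W)>0$, every maximiser $(c,T)$ gives a boundary witness $(c,N_c(T),|T|+1)$.*

*Proof.* Given a violation $(c,N',\ell)$ at $\alpha$, let $T=W\cap\bigcup_{i\in N'}A_i$. Then $|T|+1\le\ell\le k$ and $N'\subseteq N_c(T)$, so $e_c(T)/(|T|+1)\ge\alpha n/k$. Conversely, if this inequality holds for some $T\subsetneq W$, then $(c,N_c(T),|T|+1)$ is a violation at $\alpha$. ∎

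**Definition 3 ($p$-pass algorithm).** A *$p$-pass algorithm* is given $n$, $C$, and $W$, and reads the sequence $A_1,\dots,A_n$ from start to finish $p$ times. The order of the voters is arbitrary. Its *memory* is the largest number of bits it stores, including any random bits it keeps but excluding the current, read-only ballot.

We also use standard facts about polymatroids. Let $g$ be a monotone submodular function on a finite set $E$, with $g(\emptyset)=0$, and let
$$P(g)=\Bigl\{z\in\mathbb R_{\ge0}^E:\sum_{v\in X}z_v\le g(X)\text{ for all }X\subseteq E\Bigr\}.$$
A *list* is a possibly empty sequence $(v_1,\dots,v_r)$ of distinct elements of $E$. Write $X_j=\{v_1,\dots,v_j\}$. The *greedy vector* of the list has entry $g(X_j)-g(X_{j-1})$ at $v_j$ and zero elsewhere. The vertices of $P(g)$ are the greedy vectors (Edmonds, 1970). Given a value oracle for a rational $g$, one can in polynomial time separate over $P(g)$. One can also express a rational point of $P(g)$ as a convex combination of the greedy vectors of at most $|E|+1$ lists (Grötschel et al., 1988).

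## 3 The assignment formulation

This section shows that an approximately optimal flow is enough to compute the exact threshold in one pass. We first interpret flows as assignments of voters, and then use such an assignment to decide which ballots to keep.

Fix $c\in C\setminus W$ and $w\in W$. Following Springham (2026), we exclude $w$ to make the chosen subset of $W$ proper, and add a dummy vertex $d$ to account for the $+1$ in Lemma 1. Let
$$U=N_c\setminus N_w,\qquad V=(W\setminus\{w\})\cup\{d\},\qquad B_i=(A_i\cap W)\cup\{d\}\quad(i\in U).$$
Thus $|V|=k$. Define
$$e(T)=|\{i\in U:B_i\subseteq T\}|,\qquad \lambda=\lambda_{c,w}=\max_{\emptyset\ne T\subseteq V}\frac{e(T)}{|T|}.$$
We have $e(T)=e_c(T\setminus\{d\})$ if $d\in T$, and $e(T)=0$ otherwise. Hence
$$\tau(W)=\frac kn\max_{c,w}\lambda_{c,w}.\tag{1}$$

An *assignment* gives each $i\in U$ a probability distribution $x_i$ on $B_i$, which we regard as one unit of mass. The *load* of $v\in V$ is $\sum_i x_i(v)$.

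**Lemma 2 (Balanced assignment).** *Some assignment has all loads at most $\lambda$.*

*Proof.* Join a source to each $i\in U$ with capacity $1$, each $i$ to each $v\in B_i$ with infinite capacity, and each $v\in V$ to a sink with capacity $\lambda$. A finite cut whose source side meets $V$ in $T$ has capacity at least $|U|-e(T)+\lambda|T|\ge|U|$. A maximum flow therefore saturates all source edges and gives the assignment. ∎

A *rule* $\sigma$ maps each set $B$ with $d\in B\subseteq V$ to a distribution on $B$. It defines the assignment $\sigma_i=\sigma(B_i)$, which can be recomputed whenever ballot $i$ is read. We call $\sigma$ *$\Delta$-balanced* if its loads are all at most $\lambda+\Delta$. The algorithm will know $\Delta$ without knowing $\lambda$.

**Proposition 3 (Exact compression).** *Let $\Delta$ be a positive integer. Given a $\Delta$-balanced rule, one pass storing $O(k^3(\Delta+k))$ subsets of $V$ and $O(k^2)$ numbers suffices to compute $\lambda$ and a set attaining it.*

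*Proof.* We first round the assignment as the ballots arrive, using the familiar forest structure of fractional assignments (Lenstra et al., 1990). Keep a buffer of voters with their distributions, and insert each arriving $i\in U$ with distribution $\sigma_i$. While the bipartite support graph between the buffer and $V$ contains a cycle, alternately add and subtract mass around the cycle until an edge disappears. This preserves each voter's total, each load, and any common denominator of the masses. Then *release* each voter whose support is a single vertex, and call that vertex $a(i)$.

The remaining voters have degree at least two in a forest whose other side is $V$, so there are fewer than $k$ of them. At the end of the pass, release each to an arbitrary $a(i)\in B_i$. The resulting integral loads satisfy
$$L'_v=|\{i:a(i)=v\}|\le\lambda+\Delta+k.$$

Let $\theta=k(\Delta+k)+1$. For each ordered pair $(u,v)$ of distinct vertices, *retain* the first $\theta$ released voters with $a(i)=u$ and $v\in B_i$. If a voter is retained for no pair, replace $B_i$ by $\{a(i)\}$. These singletons are recorded in $k$ counters. Let $e'(T)$ count the sets contained in $T$ after these replacements. Then $e'\ge e$, and
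$$e'(T)=\sum_{v\in T}L'_v-\bigl|\{i\text{ retained}:a(i)\in T,\ B_i\not\subseteq T\}\bigr|.$$

Suppose $e'(T)>e(T)$. Some unretained voter then has $a(i)=u\in T$ and an element $v\in B_i\setminus T$. So $\theta$ voters were retained for $(u,v)$, and
$$e'(T)\le|T|(\lambda+\Delta+k)-\theta<\lambda|T|.$$
Consequently $e'(T)/|T|$ and $e(T)/|T|$ have the same maximum and the same maximisers.

For any $\lambda'\ge0$, maximising $e'(T)-\lambda'|T|$ is one mincut computation in the network of Lemma 2, with equal singletons merged into a weighted vertex. The maximum is positive exactly when $\lambda'<\lambda$. If $\lambda>0$, binary search over the multiples of $k^{-2}$ finds $\lambda'\in[\lambda-k^{-2},\lambda)$. Distinct ratios $e'(T)/|T|$ differ by at least $k^{-2}$, so any set of positive value at $\lambda'$ attains $\lambda$. ∎

The memory for the last pass is therefore governed by the additive error $\Delta$. The next section uses the earlier passes to reduce this error.

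## 4 Computing the exact threshold in $p$ passes

We keep $c$ and $w$ fixed. Given a rule $\sigma$ with loads $L_v$, define, for $u\in V$ and $X\subseteq V\setminus\{u\}$,
$$g_u(X)=\sum_{i\in U:\ B_i\cap X\ne\emptyset}\sigma_i(u).$$
This is the mass currently at $u$ that could move into $X$. It is a weighted coverage function, and hence is monotone and submodular. We estimate these functions in one pass, and then use the estimates to improve the rule.

### 4.1 Sampling the residual graph

Coverage functions are known to have small multiplicative sketches (Badanidiyuru et al., 2012; Rafiey and Yoshida, 2022). We include a short one-pass construction, using the sampling weights of Veach and Guibas (1995).

**Lemma 4 (Residual sample).** *Let $0<\varepsilon,\eta\le1/2$. In one pass, storing $O(k^2\varepsilon^{-2}(k+\log(1/\eta)))$ subsets of $V$ and $O(k^2)$ numbers, we can compute all loads $L_v$ and weighted coverage functions $\tilde g_u$ such that, with probability at least $1-\eta$,*
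$$|\tilde g_u(X)-g_u(X)|\le\varepsilon g_u(X)\qquad\text{for all }u\text{ and }X.\tag{2}$$

*Proof.* The loads and the numbers $M_{uv}=g_u(\{v\})$ are running sums. For each pair with $M_{uv}>0$, make $h$ independent draws from the voters with $v\in B_i$, choosing $i$ with probability $\sigma_i(u)/M_{uv}$. Weighted reservoir sampling does this in the same pass.

A draw of $i$ made for any pair with first vertex $u$ receives weight
$$\omega_{ui}=\Bigl(h\sum_{v\in B_i\setminus\{u\}}1/M_{uv}\Bigr)^{-1}.$$
The denominators are positive because $\sigma_i(u)>0$. Estimate $g_u(X)$ by the total weight of these draws whose sets meet $X$. Voter $i$ is drawn $\sigma_i(u)/\omega_{ui}$ times in expectation, so the estimate is unbiased. It is exact when $g_u(X)=0$.

If $v\in B_i\cap X$, then $\omega_{ui}\le M_{uv}/h\le g_u(X)/h$. By the Chernoff bound, the relative error exceeds $\varepsilon/2$ with probability at most $2\exp(-\varepsilon^2h/12)$. A union bound over at most $k2^k$ pairs $(u,X)$ shows that $h=O(\varepsilon^{-2}(k+\log(1/\eta)))$ suffices. To keep the numbers short, define $\tilde g_u$ using the weights rounded down to $\lceil\log(1/\varepsilon)\rceil+3$ significant bits. The total relative error is at most $\varepsilon$. ∎

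### 4.2 Improving the rule

A *step* specifies, for each $u\in V$, a probability distribution over lists in $V\setminus\{u\}$. It turns a rule into a new rule as follows. The mass that a set $B$ places at $u$ is divided among the lists according to their probabilities. Each share moves to the first entry of its list that belongs to $B$, and stays at $u$ if there is no such entry. All moves are simultaneous.

A step computed from a sample can thus be applied to every ballot. As the next proof shows, the resulting error is proportional to the mass that moves, which may be much smaller than $n$.

**Proposition 5 (Error reduction).** *Let $\sigma$ be $\Delta$-balanced, with $\Delta\ge1$, and suppose (2) holds. From $\Delta$, the loads, and the functions $\tilde g_u$, we can compute in polynomial time a step after which the rule is $6\varepsilon k^2\Delta$-balanced. The step uses at most $k+1$ lists per vertex, and its probabilities are multiples of $1/Q$, where $Q=\lceil nk/\varepsilon\rceil$.*

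*Proof.* Introduce variables $z_{uv}$ for $u\ne v$, write $z_u=(z_{uv})_{v\ne u}$, and solve
$$
\begin{aligned}
\text{minimise }\ &\Lambda\\
\text{subject to }\ &z_u\in P(\tilde g_u)&&(u\in V),\\
&\textstyle\sum_{u\ne v}z_{uv}\le k^2\Delta,\\
&\textstyle L_v+\sum_{u}z_{uv}-\sum_{u}z_{vu}\le\Lambda&&(v\in V).
\end{aligned}\tag{3}
$$
The ellipsoid method solves (3) in polynomial time. We call the left side of its last constraint the *predicted load* of $v$.

We first show that the optimum is at most $\lambda+\varepsilon\Delta$. Take the assignment $x^*$ of Lemma 2, with loads $L_v^*\le\lambda$, and set
$$z^0_{uv}=\sum_{i\in U}\sigma_i(u)\,x_i^*(v).$$
Since $x_i^*$ is supported on $B_i$, we have $z_u^0\in P(g_u)$. As a flow on $V$, the vector $z^0$ has net outflow $L_v-L_v^*$ at $v$. Decompose it into cycles and simple paths from vertices with $L_v>L_v^*$ to vertices with $L_v<L_v^*$. Discard the cycles. Scale down the paths starting at each $v$ so that their total value is $\max\{L_v-\lambda,0\}$. Call the remaining flow $z^*$.

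As $z^*\le z^0$, we still have $z_u^*\in P(g_u)$. The paths have total value at most $k\Delta$ and fewer than $k$ edges each, so $\sum z^*_{uv}\le k^2\Delta$. Under $z^*$, a vertex with $L_v>L_v^*$ has predicted load $\min\{L_v,\lambda\}$, and any other vertex has predicted load at most $L_v^*$. By (2), the vector $(1-\varepsilon)z^*$ is feasible for (3). Its predicted loads are at most
$$\varepsilon(\lambda+\Delta)+(1-\varepsilon)\lambda=\lambda+\varepsilon\Delta.$$

Now let $z$ be optimal. Express each $z_u$ as a convex combination of at most $k$ greedy vectors of $\tilde g_u$, and use their lists and coefficients as the step.

Consider one list $(v_1,\dots,v_r)$ at $u$. If applied to all the mass at $u$, it would send exactly $g_u(X_j)-g_u(X_{j-1})$ to $v_j$ and remove $g_u(X_r)$ from $u$. Its greedy vector predicts the same expressions with $\tilde g_u$ in place of $g_u$. For every $j\le r$, (2) gives
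$$|g_u(X_j)-\tilde g_u(X_j)|\le\varepsilon g_u(X_r)\le2\varepsilon\tilde g_u(X_r).$$
The prediction at any vertex is therefore wrong by at most $4\varepsilon\tilde g_u(X_r)$. This is $4\varepsilon$ times the sum of the entries of the greedy vector. Averaging over lists and summing over $u$, each true load differs from its prediction by at most
$$4\varepsilon\sum_{u\ne v}z_{uv}\le4\varepsilon k^2\Delta.$$

Finally, round the probabilities down to multiples of $1/Q$ and give the remainder to the empty list. This redirects total mass at most $nk/Q\le\varepsilon\Delta$. Every load is now at most $\lambda+(4k^2+2)\varepsilon\Delta\le\lambda+6\varepsilon k^2\Delta$. ∎

### 4.3 The algorithm and its memory

Reducing the error by a factor $\rho$ requires about $\rho^2$ sampled ballots. After $p-1$ such passes, exact compression requires about $n/\rho^{p-1}$ ballots. Algorithm 1 makes these quantities equal.

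> **Algorithm 1: Compute the PJR⁺ threshold in $p$ passes**
>
> **Input:** A stream of ballots, a committee $W$, and an integer $1\le p\le\log n$.
>
> **Output:** $\tau(W)$ and, if it is positive, a maximiser $(c,T)$ in Lemma 1.
>
> 1. Set $\rho=\lceil n^{1/(p+1)}\rceil$, $\varepsilon=1/(6k^2\rho)$, $\eta=1/(npmk)$, and $\Delta_j=\rho^{p+1-j}$.
> 2. For all $(c,w)\in(C\setminus W)\times W$ in parallel:
>    - Start with the rule that places all mass on $d$.
>    - In pass $j=1,\dots,p-1$, sample as in Lemma 4. Then append the step of Proposition 5, computed with $\Delta=\Delta_{j-1}$, to the rule.
>    - In pass $p$, apply Proposition 3 with $\Delta=\Delta_{p-1}$.
> 3. Choose $(c,w)$ with the largest computed $\lambda_{c,w}$. Return $k\lambda_{c,w}/n$, together with $c$ and the maximising set with $d$ removed.

**Theorem 6 (Exact threshold in $p$ passes).** *For $1\le p\le\log n$, Algorithm 1 is correct with probability at least $1-1/n$. It runs in polynomial time and uses*
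$$(m-k)\,n^{2/(p+1)}\,(k\log(mn))^{O(1)}$$
*bits of memory, where the implicit constant is absolute.*

*Proof.* By a union bound, (2) holds in every use of Lemma 4 with probability at least $1-1/n$. The initial rule is $\Delta_0$-balanced because $\Delta_0\ge n$. Since $6\varepsilon k^2=1/\rho$, Proposition 5 makes the rule $\Delta_j$-balanced after pass $j$. Correctness follows from Proposition 3 and (1).

For one pair $(c,w)$, a sampling pass stores $O(k^6\rho^2(k+\log(mn)))$ subsets of $V$, each taking $k$ bits. They are discarded once the step has been computed. The last pass stores $O(k^3(\rho^2+k))$ subsets.

It remains to bound the other data. A rule is stored as at most $p$ steps. It is evaluated by applying them in turn, and its values are multiples of $Q^{-p}$. All loads, buffer entries, and values of $\tilde g_u$ therefore have bit length $(\log(mn))^{O(1)}$. Program (3) has $O(k^2)$ variables, and its value oracles are evaluated by scanning the samples. Solving it and decomposing the solution take $(k\log(mn))^{O(1)}$ working space. The final mincuts can be computed by preflow–push with a constant number of words per edge. Multiplying by the $(m-k)k$ pairs and using $\rho\le2n^{1/(p+1)}$ gives the bound. ∎

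Each pass before the last thus reduces the error by roughly the square root of the memory per candidate. The next section shows that the resulting exponent cannot be improved.

## 5 A matching lower bound

We construct elections in which checking one unelected candidate amounts to following a chain of $p$ pointers. We then place an independent chain at each unelected candidate and bound the information that a verifier must carry through the stream.

Let $p,b,\beta$ be positive integers with $t=b\beta$ even, and put
$$s=2^t,\qquad\kappa=2b(2^\beta-1),\qquad D=\kappa\,2^{b+1}\sqrt s,\qquad R_j=sD^{p-1-j}\quad(0\le j<p).$$
Note that $\kappa\ge2t$. We consider elections with $n=qk$ voters, where $q$ and $k$ are integers satisfying
$$q\ge\kappa R_0,\qquad k\ge2p\kappa+3.\tag{4}$$

**Definition 4 (Chain).** A *chain* $Z=(x_0,f_1,\dots,f_p)$ consists of a point $x_0\in\mathbb F_2^t$, functions $f_j:\mathbb F_2^t\to\mathbb F_2^t$ for $1\le j<p$, and a function $f_p:\mathbb F_2^t\to\{0,1\}$. Set $x_j=f_j(x_{j-1})$. The *path* of $Z$ is $(x_0,\dots,x_{p-1})$, and its *value* is $x_p$. Player $0$ holds $x_0$, and player $j\ge1$ holds $f_j$.

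### 5.1 Encoding a chain in ballots

Split each $x\in\mathbb F_2^t$ into blocks $x^1,\dots,x^b\in\mathbb F_2^\beta$. Choose disjoint *layers* $W_0,\dots,W_{p-1}\subseteq W$ of size $\kappa$. Label the members of each layer by the triples
$$(a,y,\zeta)\in[b]\times(\mathbb F_2^\beta\setminus\{0\})\times\mathbb F_2.$$
The *codeword* $K_j(x)\subseteq W_j$ consists of the triples with $\zeta=\langle y,x^a\rangle$. Distinct points have distinct codewords, all of size $\kappa/2$. For $v\in W_j$, let $\chi_v(x)=1$ if $v\in K_j(x)$, and $\chi_v(x)=-1$ otherwise.

For $1\le j<p$, $v\in W_j$, and $y\in\mathbb F_2^t$, define the integer
$$G_v(y)=\sum_{x\in\mathbb F_2^t}\chi_v(f_j(x))\,(-1)^{\langle y,x\rangle}.$$
Fourier inversion, Parseval's identity, and the Cauchy–Schwarz inequality give
$$\sum_yG_v(y)(-1)^{\langle y,x\rangle}=s\,\chi_v(f_j(x)),\qquad\sum_y|G_v(y)|\le s^{3/2}.\tag{5}$$

Ballots test containment, so we must express each parity through containments. A *$y$-pattern* in a layer is a set $\{(a,y^a,\zeta_a):y^a\ne0\}$, for some choice of bits $\zeta_a$. Its *sign* is $(-1)^{\sum_a\zeta_a}$. The only $0$-pattern is empty and has sign $1$. For each $y$, there are at most $2^{b-1}$ patterns of each sign. The codeword of $x$ contains exactly one $y$-pattern, and its sign is $(-1)^{\langle y,x\rangle}$.

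Let $\Theta=(\kappa/2)\sum_{j<p}R_j$. The multiset $\mathcal B(Z)$ of subsets of $W$ is given by the following table.

| Player | Set | Number of copies |
|---|---|---|
| $0$ | $\emptyset$ | $q-\Theta-1$ |
| $0$ | $\{v\}$, for $v\in W_0$ | $q+R_0\chi_v(x_0)$ |
| $1\le j<p$ | $\{v\}$, for $v\in W_j$ | $q-(R_j/s)\sum_y\lvert G_v(y)\rvert$ |
| $1\le j<p$ | $P\cup\{v\}$, for $v\in W_j$, $y\in\mathbb F_2^t$, and a $y$-pattern $P\subseteq W_{j-1}$ | $2(R_j/s)\lvert G_v(y)\rvert$ if $P$ has the sign of $G_v(y)$, and $0$ otherwise |
| $p$ | $K_{p-1}(x)$, for $x\in\mathbb F_2^t$ | $f_p(x)$ |

These numbers are integers. They are nonnegative by (4) and (5), since $\Theta<\kappa R_0$ and $R_j\sqrt s\le R_0$ for $j\ge1$. Each depends only on the input of the indicated player.

**Lemma 7 (Encoding).** *Let $e_Z(T)$ count the members of $\mathcal B(Z)$ contained in $T$. Some $T\subsetneq W$ satisfies $e_Z(T)\ge q(|T|+1)$ if and only if $Z$ has value $1$.*

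*Proof.* Removing members outside the layers does not change $e_Z(T)$, so we may assume that $T$ has none. Let $\nu_{v,y}(T)$ count the $y$-patterns in the layer before $v$ that lie in $T$ and have the sign of $G_v(y)$. The table gives
$$e_Z(T)-q(|T|+1)=\sum_{j=0}^p\varphi_j(T)-\Theta-1,$$
where
$$
\begin{aligned}
\varphi_0(T)&=R_0\sum_{v\in T\cap W_0}\chi_v(x_0),\\
\varphi_j(T)&=\frac{R_j}s\sum_{v\in T\cap W_j}\sum_y|G_v(y)|\,\bigl(2\nu_{v,y}(T)-1\bigr)\qquad(1\le j<p),\\
\varphi_p(T)&=|\{x:f_p(x)=1,\ K_{p-1}(x)\subseteq T\}|.
\end{aligned}
$$

Call layer $j$ *correct* if $T\cap W_j=K_j(x_j)$. If layer $j-1$ is correct and $v\in W_j$, then
$$|G_v(y)|\,\bigl(2\nu_{v,y}(T)-1\bigr)=G_v(y)(-1)^{\langle y,x_{j-1}\rangle}.$$
Hence, if $j=0$, or if $1\le j<p$ and layer $j-1$ is correct, (5) gives
$$\varphi_j(T)=R_j\sum_{v\in T\cap W_j}\chi_v(x_j)=R_j\Bigl(\frac\kappa2-\bigl|(T\cap W_j)\,\triangle\,K_j(x_j)\bigr|\Bigr).\tag{6}$$

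For arbitrary $T$, we have $\varphi_p(T)\le s=R_{p-1}$. For $1\le j<p$, (5) also gives $\varphi_j(T)\le\kappa2^b\sqrt s\,R_j=R_{j-1}/2$. Since $R_j\le R_{j-1}/2$, downward induction yields
$$\sum_{i>j}\varphi_i(T)\le R_j\qquad(0\le j<p).\tag{7}$$

If $j$ is the first incorrect layer, then (6) and (7) imply
$$\sum_{i=0}^p\varphi_i(T)\le\frac\kappa2\sum_{i\le j}R_i-R_j+R_j\le\Theta.$$
If all layers are correct, then $T\subsetneq W$ and the sum equals $\Theta+f_p(x_{p-1})$. The sum can therefore reach $\Theta+1$ exactly when the chain has value $1$. ∎

### 5.2 One chain for each candidate

All chains must share the same voters, so we need to bound the multiplicities in the table. Call a chain *flat* if $|G_v(y)|\le\kappa\sqrt s/2$ for all $v$ and $y$. For a uniformly random chain, $G_v(y)$ is a sum of $s$ independent uniform signs. Hoeffding's inequality gives
$$\Pr[Z\text{ is not flat}]\le2p\kappa s\exp(-\kappa^2/8).\tag{8}$$

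**Lemma 8 (Shared electorate).** *Assume (4), and let $Z^c$ be a chain for each $c\in C\setminus W$. The $n$ voters can be divided among the players in advance so that each player can construct its voters' ballots from its own inputs, with the following guarantees. If all chains have value $0$, then $W$ satisfies PJR⁺. If some flat chain has value $1$, then $W$ fails PJR⁺.*

*Proof.* For each entry of the table, reserve a block of voters who approve exactly that subset of $W$. Use $q$ voters for the first row, $2q$ for each entry of the second and third rows, $\kappa R_j/\sqrt s$ for each triple $(v,y,P)$ of the fourth row, and one for each entry of the last row.

For player $j$, the fourth row uses at most $\kappa s2^b\cdot\kappa R_j/\sqrt s=\kappa R_{j-1}/2$ voters. Over all $j$, it uses at most $\kappa R_0\le q$. The last row uses $s\le q$. The total is therefore at most $(2p\kappa+3)q\le n$. Give the remaining voters empty ballots and assign them to player $0$.

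In each block, let $c$ be approved by as many voters as the table prescribes for $Z^c$, or by the whole block if it is too small. Then $e_c(T)\le e_{Z^c}(T)$ for all $T$, with equality if $Z^c$ is flat. Both guarantees follow from Lemmas 1 and 7. ∎

### 5.3 The memory bound

A *protocol* has $p$ rounds. In each round, players $p,p-1,\dots,0$ write messages on a public board in that order, using private randomness. The transcript $\Pi$ determines the output. Let $\mu$ be the uniform distribution on chains. We use the following information form of the pointer-chasing bound, proved as Lemma 12 in Appendix A:
$$\Pr_\mu[\text{the output is the value of }Z]\le\frac12+p\sqrt{\frac{I_\mu(Z;\Pi)}{2s}}.\tag{9}$$

To gain the factor $m-k$, we use the conditional-information method of Bar-Yossef et al. (2004). Guruswami and Onak (2016) prove a related direct-sum bound for a disjunction of pointer-chasing problems.

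**Proposition 9 (Explicit memory bound).** *There is an absolute constant $\gamma_0$ such that the following holds. Assume (4) and $s\ge\gamma_0p^{10}$. Every $p$-pass algorithm that decides PJR⁺ with probability at least $2/3$ on all elections with parameters $n,m,k$ uses at least $(m-k)s/(\gamma_0p^6)$ bits.*

*Proof.* Suppose the algorithm uses $S$ bits. Taking the majority of a constant number of parallel copies reduces its error to $0.01$. Order the voters of Lemma 8 by player, from $p$ down to $0$. The players simulate the algorithm by writing its memory on the board after processing their ballots. This gives a protocol for the $m-k$ chains with $p(p+1)\le2p^2$ messages and total length $O(p^2S)$.

*Reduction to one chain.* Let $\mu_0$ be $\mu$ conditioned on value $0$, an event of probability $1/2$. Under $\mu_0$, the players' inputs are independent given the path: each function is uniform subject to one prescribed entry.

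Draw the chains $Z^c$ independently from $\mu_0$. Let $Y^c$ be their paths, and put $Y=(Y^c)_c$. The chains remain independent given $Y$, so
$$\sum_cI(Z^c;\Pi\mid Y)\le H(\Pi)=O(p^2S).$$
Choose $c$ with the smallest summand, and let $Y^{-c}$ denote the other paths. By the chain rule,
$$I(Z^c;\Pi\mid Y^{-c})\le H(Y^c)+I(Z^c;\Pi\mid Y)\le J,\qquad\text{where }J=pt+O\Bigl(\frac{p^2S}{m-k}\Bigr).$$

Given a single chain $Z$, the players now set $Z^c=Z$, draw $Y^{-c}$ publicly, and privately sample their parts of the other chains. Those chains all have value $0$. Since $p\le s\le2^{\kappa/2}$, the bound in (8) is at most $0.01$ when $\gamma_0$ is large. By Lemma 8, the error for $Z\sim\mu$ is at most $0.02$. Markov's inequality lets us fix $Y^{-c}$ so that the resulting protocol has error at most $0.06$ under $\mu$ and satisfies
$$I_{\mu_0}(Z;\Pi)\le3J.$$

*Change of distribution.* To apply (9), we need an information bound under $\mu$. At any point in the protocol, let $F$ be the law of the next message given the board and the speaker's input. Let $F_0$ be its law given only the board, when $Z\sim\mu_0$. The speaker knows both laws. By the chain rule, the expectations under $\mu_0$ of the divergences $\mathrm{KL}(F\|F_0)$, summed over all messages, equal $I_{\mu_0}(Z;\Pi)$.

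Modify the protocol so that a speaker who finds $\mathrm{KL}(F\|F_0)>30J$ writes "stop", ending the protocol with output $1$. Until this happens, the board has positive probability under $\mu_0$, so $F_0$ is defined. Stopping is correct on chains of value $1$, and has probability at most $0.1$ under $\mu_0$. The error under $\mu$ is now at most $0.11$.

On every input, the law of each new message has divergence at most $30J+1$ from the equal mixture of $F_0$ and the message "stop". This mixture depends only on the board. Each message therefore reveals at most $30J+1$ bits of conditional information under any input distribution. Thus the modified transcript satisfies $I_\mu(Z;\Pi)\le2p^2(30J+1)$.

Its success probability is at least $0.89$, so (9) gives $30J+1\ge s/(8p^4)$. For large $\gamma_0$, the assumption $s\ge\gamma_0p^{10}$ implies $30pt+1\le s/(16p^4)$. It follows that $p^2S/(m-k)=\Omega(s/p^4)$, as required. ∎

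**Theorem 10 (Optimality of the exponent).** *For every $p\ge1$ and $\delta>0$, there are constants $\gamma$ and $q_0$ with the following property. Suppose $q=n/k$ is an integer, $q\ge q_0$, and $m>k\ge\gamma\log q$. Every $p$-pass algorithm that decides PJR⁺ with probability at least $2/3$ on all elections with these parameters uses at least*
$$(m-k)\,q^{2/(p+1)-\delta}$$
*bits of memory.*

*Proof.* Fix an even $\beta$ so large that
$$\Bigl(\frac{p+1}2+\frac p\beta\Bigr)^{-1}\ge\frac2{p+1}-\frac\delta2.$$
As $b$ grows, with constants depending on $p$ and $\beta$, we have $\kappa=\Theta(\log s)$ and
$$\kappa R_0=\Theta\bigl((\log s)^p\,s^{(p+1)/2+(p-1)/\beta}\bigr).$$
Choose the largest $b$ with $\kappa R_0\le q$. Increasing $b$ by one multiplies $\kappa R_0$ by a bounded factor. For large $q$, therefore, $q\le s^{(p+1)/2+p/\beta}$, and so $s\ge q^{2/(p+1)-\delta/2}$.

As $s\le q$, we have $2p\kappa+3\le\gamma\log q$ for a suitable $\gamma$. Hence (4) holds. For large $q$, Proposition 9 applies, and its constant factor is absorbed by $q^{\delta/2}$. ∎

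If in addition $k$ and $\log m$ are $n^{o(1)}$, Theorems 6 and 10 have the same exponent, up to the arbitrary $\delta$. A logarithmic lower bound on $k$ is also necessary in Theorem 10. Counting the supporters of each candidate by their set $A_i\cap W$ takes one pass and $O((m-k)2^k\log n)$ bits.

### 5.4 Comparison with EJR⁺

A committee fails EJR⁺ exactly when, for some $c\notin W$ and $\ell\in[k]$, at least $\ell n/k$ supporters of $c$ each approve fewer than $\ell$ committee members. One deterministic pass with $k$ counters per unelected candidate decides this. Our bounds determine how many passes PJR⁺ needs to reach memory polynomial in that amount.

**Corollary 11 (Passes for small memory).** *Let $n$ be sufficiently large, and suppose that $k$ divides $n$, $\log^2n\le k\le\sqrt n$, and $\log m\le k$. Then PJR⁺ can be decided with high probability in $\lceil\log n/\log k\rceil$ passes with $(m-k)k^{O(1)}$ bits. Conversely, for every fixed $a>0$, deciding it with probability at least $2/3$ in $(m-k)k^a$ bits requires $\Omega_a(\log n/\log k)$ passes.*

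*Proof.* For $p=\lceil\log n/\log k\rceil$ we have $n^{2/(p+1)}\le k^2$, so Theorem 6 gives the upper bound.

For the lower bound, we may assume $p\le\log n\le\sqrt k$. Take $\beta=1$, and let $b$ be the least even integer with $s=2^b\ge k^{a+11}$. Then $\kappa=O_a(\log k)$. For large $n$,
$$2p\kappa+3\le k,\qquad s\ge\gamma_0p^{10},\qquad\frac{s}{\gamma_0p^6}>k^a,\qquad\kappa R_0\le s^{2p}.$$
Proposition 9 gives a contradiction unless $s^{2p}>n/k\ge\sqrt n$. Since $\log s=O_a(\log k)$, the bound on $p$ follows. ∎

## 6 Conclusion

Although PJR⁺ is weaker than EJR⁺, verifying it requires much more memory or many more passes. For small committees of at least logarithmic size, the optimal exponent of $n$ in the memory of a $p$-pass verifier is $2/(p+1)$. The same square root appears in both proofs. A sample of about $s$ ballots improves a flow by a factor of about $\sqrt s$, and each additional pointer on $s$ points multiplies the size of the hard election by about $\sqrt s$.

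The dependence on $k$ in our upper bound is large, and we have not tried to optimise it. It remains open whether a deterministic polynomial-time algorithm can attain the same exponent, and how the trade-off changes when the ballots are read in random order.

## References

- S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.
- H. Aziz and B. E. Lee. Proportionally representative participatory budgeting with ordinal preferences. *AAAI*, 2021.
- A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. *SODA*, 2012.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.
- M. Brill and J. Peters. Robust and verifiable proportionality axioms for multiwinner voting. *EC*, 2023.
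- T. M. Chan and E. Y. Chen. Multi-pass geometric algorithms. *Discrete & Computational Geometry*, 2007.
- Y. Chevaleyre, J. Lang, N. Maudet, and G. Ravilly-Abadie. Compiling the votes of a subelectorate. *IJCAI*, 2009.
- P. Dey, N. Talmon, and O. van Handel. Proportional representation in vote streams. *AAMAS*, 2017.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- S. Guha and A. McGregor. Tight lower bounds for multi-pass stream computation via pass elimination. *ICALP*, 2008.
- V. Guruswami and K. Onak. Superlinear lower bounds for multipass graph processing. *Algorithmica*, 2016.
- D. R. Karger and M. S. Levine. Random sampling in residual graphs. *STOC*, 2002.
- G. Kehne. Proportionality from sampled approvals. arXiv:2606.10446, 2026.
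- J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 1990.
- E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. *PODS*, 2016.
- J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 1980.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.
- S. Portnoy and R. Koenker. The Gaussian hare and the Laplacian tortoise. *Statistical Science*, 1997.
- A. Rafiey and Y. Yoshida. Sparsification of decomposable submodular functions. *AAAI*, 2022.
- A. Rubinstein, T. Schramm, and S. M. Weinberg. Computing exact minimum cuts without knowing the graph. *ITCS*, 2018.
- D. Springham. Faster verification of PJR⁺ via mincuts. arXiv:2609.20579, 2026.
- E. Veach and L. J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

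## A The pointer-chasing bound

This appendix proves (9). The argument is the standard round-by-round analysis of pointer chasing, which goes back to Nisan and Wigderson (1993). We include it because we need a bound in terms of information rather than transcript length.

**Lemma 12 (Pointer chasing).** *Let $Z\sim\mu$, and consider a protocol as in Section 5.3 with $I(Z;\Pi)\le I_0$. Its output equals the value of $Z$ with probability at most $1/2+p\sqrt{I_0/(2s)}$.*

*Proof.* For $0\le j<p$, let $\Pi_j$ be the board just before player $j$ speaks in round $j+1$. Let $\Pi_p=\Pi$. Put $E_j=(\Pi_j,x_0,\dots,x_{j-1})$, and let $\xi_j$ be the expected total variation distance between the law of $x_j$ given $E_j$ and the uniform law on its range. Player $0$ has not spoken in $\Pi_0$, so $\xi_0=0$.

Fix $1\le j\le p$. For any fixed board, the joint probability of the inputs and that board is a product of one factor per player. Fixing $x_0,\dots,x_{j-1}$ affects only the factors of players $0,\dots,j-1$. Moreover, player $j$ does not speak between $\Pi_{j-1}$ and $\Pi_j$. The law of $f_j$ given $E_j$ is therefore its law given $\Pi_{j-1}$.

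Let $\psi(\Pi_{j-1},x)\in[0,1]$ be the total variation distance from uniform of $f_j(x)$ given $\Pi_{j-1}$. Since $\Pi_{j-1}$ is part of $E_{j-1}$,
$$\xi_j=\mathbb E\,\psi(\Pi_{j-1},x_{j-1})\le\xi_{j-1}+\frac1s\sum_x\mathbb E\,\psi(\Pi_{j-1},x).$$
The entries of $f_j$ are independent and uniform, so
$$\sum_xI(f_j(x);\Pi_{j-1})\le I(f_j;\Pi_{j-1})\le I_0.$$
Pinsker's inequality and concavity now give $\xi_j\le\xi_{j-1}+\sqrt{I_0/(2s)}$. The output is determined by $E_p$, so it equals $x_p$ with probability at most $1/2+\xi_p\le1/2+p\sqrt{I_0/(2s)}$. ∎
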